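# Optimal Regression Without a Variance Needs No Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tajdini, Lee, Scarlett and Jamieson (2026) use repeated residual pruning to make finite-variance regression routines work when the noise has only a conditional $\alpha$-moment $\nu$, with $1<\alpha<2$. We ask whether the routines need this help, and show that they do not. *Every* routine with the sub-Gaussian rate under finite variance, called once on the raw data with failure probability $e^{-4d}\delta^4$, satisfies
$$\|\widehat\theta-\theta^*\|_\Sigma\lesssim \nu^{1/\alpha}\Big(\frac{d+\log(1/\delta)}{n}\Big)^{\frac{\alpha-1}{\alpha}}$$
with probability at least $1-\delta$, whatever $\alpha$ and $\nu$ are. Nothing is assumed about how the routine works, and no covariate condition is added to its own. More generally, we determine up to absolute constants what a guarantee under a $q$-th moment implies under a lower moment. As a consequence, optimality at exponent $q$ forces optimality at exponent $\alpha$ exactly when $q$ lies between $\alpha$ and $2$. The method also gives exact oracle inequalities for distribution-free prediction, and extends to misspecified regression and dimension-free mean estimation.

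## 1 Introduction

Following Catoni (2012), many estimators have been designed to achieve Gaussian-like confidence bounds from a finite variance alone. For linear regression with $d$ parameters, $n$ samples and noise variance $\sigma^2$, the benchmark at failure probability $\delta$ is $\sigma\sqrt{k/n}$, where
$$k:=d+\log(1/\delta).$$
A separate literature treats infinite variance, usually through a new estimator or a new analysis of a particular old one. We work in the following model, and write $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$.

**Assumption 1 ($\alpha$-moment model).** The samples are i.i.d., the covariate $x$ has law $\mathcal D_X$ with $\Sigma=\mathbb E[xx^\top]$ positive definite, and
$$y=x^\top\theta^*+\varepsilon,\qquad \mathbb E[\varepsilon\mid x]=0,\qquad \mathbb E[|\varepsilon|^\alpha\mid x]\le\nu$$
for some $\alpha\ge1$ and $\nu>0$. The law of $\varepsilon$ may vary with $x$.

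For $1<\alpha<2$, Tajdini et al. (2026) identify the minimax rate as $\nu^{1/\alpha}(k/n)^{(\alpha-1)/\alpha}$. Their upper bound is a black-box reduction: it computes a warm start, then alternates between pruning large residuals and calling a finite-variance routine. It requires $K_4:=\sup_{\|v\|_\Sigma=1}\mathbb E(x^\top v)^4$ to be finite. We ask what happens when the reduction is removed:

> *Can a routine be optimal for all noise with finite variance, and yet fail to be optimal when the variance is infinite?*

One might expect that it can. A sub-Gaussian estimator need not tolerate outliers (Cherapanamjeri and Lee, 2024). Coupling the sample with a truncated one gives an effective standard deviation of $\nu^{1/\alpha}(n/\delta)^{1/\alpha-1/2}$, which loses polynomial factors in both $d$ and $1/\delta$. Nevertheless, the answer is no, provided the routine is asked for enough confidence.

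**Proposition 1 (Informal).** *Any routine with the sub-Gaussian rate under finite variance, run on the unmodified sample with failure probability $e^{-4k}$, has error $O(\nu^{1/\alpha}(k/n)^{(\alpha-1)/\alpha})$ with probability at least $1-\delta$, for every $\alpha\in(1,2]$.*

The proof changes the noise law instead of the data. We make the large noise values rarer until the variance is finite, and add a little mass at moderate values to keep the conditional mean at zero. The new law has the same covariates and the same $\theta^*$, so the routine must succeed under it. The two sample laws may be far apart in total variation, but their likelihood ratio is typically at most $e^{O(k)}$. A sub-Gaussian routine can absorb that factor, because lowering its failure probability to $e^{-O(k)}$ changes its error by only a constant.

This argument is tight, and it singles out the variance among all moments.

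**Proposition 2 (Informal).** *The loss in passing from a $q$-th moment to a lower moment is an explicit function of the two failure probabilities, with matching upper and lower bounds. Optimality at exponent $q$ implies optimality at exponent $\alpha$ if and only if $q$ lies between $\alpha$ and $2$.*

**Contributions.**

- We prove a transfer theorem for arbitrary, unmodified routines (Theorem 1). A sub-Gaussian routine also matches the bias–variance bound of the best pruning threshold for the actual noise law (Theorem 2).
- We prove a matching lower bound (Theorem 4). It shows that confidence exponential in $d$ is necessary, and it classifies the implications between moment exponents (Corollary 3).
- Applying the method to existing routines improves known guarantees. We get a sample-size threshold that is linear in $K_4$ and free of $\alpha$ (Corollary 2), and a distribution-free oracle inequality that does not need a linear conditional mean (Theorem 3).
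- We extend the transfer to directional moment conditions, with no loss in the dimension. This covers mean estimation and misspecified regression (Appendix E).

**Table 1.** Two ways to use a finite-variance routine.

| | Tajdini et al. (2026) | This paper |
|---|---|---|
| Input to the routine | pruned residuals | raw sample |
| Number of calls | $\log n+1$ | $1$ |
| Noise the routine must handle | $\mathbb E[x\varepsilon]=0$, $\mathbb E\varepsilon^2\le\sigma^2$ | $\mathbb E[\varepsilon\mid x]=0$, $\mathbb E[\varepsilon^2\mid x]\le\sigma^2$ |
| Failure probability requested | $\delta/(8\log n)$ | $e^{-4k}$ |
| Added covariate condition | $K_4<\infty$ | none |
| Samples needed with El Hanchi et al. (2024), up to logarithms | $C_\alpha K_4^{\max\{3,\,1+\alpha/(2\alpha-2)\}}k$ | $CK_4k$ |

### 1.1 Related Work

**Estimation without a variance.** The optimal scalar rates are due to Bubeck et al. (2013) and Devroye et al. (2016), and van Parys and Zwart (2026) study the sharp constant. Cherapanamjeri et al. (2022) treat vector means by pruning followed by semidefinite programming. Sun et al. (2020) analyze Huber regression under sub-Gaussian covariates. These upper bounds concern particular estimators.

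**Implications between guarantees.** Lee et al. (2025) show that the Lee–Valiant mean estimator remains optimal under low moments. They also show that scalar sub-Gaussian estimators that are *outlier-robust* are neighborhood optimal in the sense of Dang et al. (2023). We do not assume robustness. Cherapanamjeri and Lee (2024) show that robustness implies high confidence and that the converse fails. Our lower bound adapts their device of perturbing a good estimator by a scale built from order statistics. Attia and Koren (2024) transfer guarantees of unmodified algorithms from bounded to light-tailed noise by a coupling, at a logarithmic cost.

**Tools.** Comparing probabilities through Hölder's inequality is a standard use of Rényi divergence (van Erven and Harremoës, 2014). The weight in Appendix E is a finite-dimensional case of Maurey's (1974) factorization theorem, which we prove by an extremal argument in the style of Lewis (1978).

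## 2 Guarantees for Unmodified Routines

### 2.1 Estimation

We allow the routine's guarantee to be stated for any moment $q$. The finite-variance case is $q=2$.

**Assumption 2 (Routine with parameters $(n,q,\eta,R)$).** The law $\mathcal D_X$ is fixed, and $\mathsf{Est}$ is a possibly randomized map from $n$ samples to $\widehat\theta\in\mathbb R^d$. For every $\sigma>0$, whenever Assumption 1 holds with exponent $q$ and bound $\sigma^q$,
$$\Pr\big(\|\widehat\theta-\theta^*\|_\Sigma>\sigma R\big)\le\eta .$$

For $1\le\alpha<q$ and $\eta,\delta\in(0,1)$, define
$$\kappa=\frac1\alpha-\frac1q,\qquad \ell=\log\frac{\delta}{\eta^{\alpha/q}},\qquad
\Phi(\eta,\delta)=\begin{cases}\ell^{-\kappa},&\ell\ge1,\\ e^{(1-\ell)/\alpha},&\ell<1.\end{cases}$$

**Theorem 1 (Transfer theorem).** *Let $\mathsf{Est}$ satisfy Assumption 2, and run it on data satisfying Assumption 1 with $1\le\alpha<q$.*

*(a) For every $s>0$, with probability at least $1-e^s\eta^{\alpha/q}$,*
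$$\|\widehat\theta-\theta^*\|_\Sigma\le 2^{1/q}\nu^{1/\alpha}(n/s)^{\kappa}R .$$

*(b) For every $\delta\in[6\eta,1)$, with probability at least $1-\delta$,*
$$\|\widehat\theta-\theta^*\|_\Sigma\le 5\,\nu^{1/\alpha}n^{\kappa}\,\Phi(\eta,\delta)\,R .$$

**Corollary 1 (Sub-Gaussian routines).** *Let $\mathsf{Est}$ satisfy Assumption 2 with $q=2$, $\eta=e^{-4k}$ and $R=C_0\sqrt{(d+\log(1/\eta))/n}$. Under Assumption 1 with any $\alpha\in[1,2]$, with probability at least $1-\delta$,*
$$\|\widehat\theta-\theta^*\|_\Sigma\le\sqrt{10}\,C_0\,\nu^{1/\alpha}\Big(\frac{d+\log(1/\delta)}{n}\Big)^{\frac{\alpha-1}{\alpha}}.$$

The same call also adapts to tails that are not described by a moment. For a threshold $t\ge0$, the following quantities bound the bias and the variance of pruning at $t$:
$$b(t)=\operatorname*{ess\,sup}_x\mathbb E\big[|\varepsilon|\mathbf 1\{|\varepsilon|>t\}\mid x\big],\qquad V(t)=\operatorname*{ess\,sup}_x\mathbb E\big[\varepsilon^2\mathbf 1\{|\varepsilon|\le t\}\mid x\big].$$

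**Theorem 2 (Matching the best threshold).** *Let $\mathsf{Est}$ be as in Corollary 1, and assume only that the noise has conditional mean zero. With probability at least $1-\delta$,*
$$\|\widehat\theta-\theta^*\|_\Sigma\le\sqrt{10}\,C_0\,\inf_{t\ge0}\Big\{b(t)+\sqrt{V(t)\,k/n}\Big\}.$$

**Corollary 2 (Fourth-moment plug-in).** *There is an absolute constant $A$ such that, if*
$$n\ge AK_4\big(d\log(6d)+\log(1/\delta)\big),$$
*then the estimator of El Hanchi et al. (2024) with trimming level $\lceil32k+8\log4\rceil$ has the following property. Under Assumption 1 with any $\alpha\in[1,2]$, its error is at most $500\,\nu^{1/\alpha}(k/n)^{(\alpha-1)/\alpha}$ with probability at least $1-\delta$.*

**Remark 1 (Scope).** The routine is unchanged, so a running time polynomial in $n$, $d$ and $\log(1/\eta)$ remains polynomial. The proof uses only the routine's failure event. It therefore applies to any loss and any class of regression functions, and to fixed or adaptively chosen covariates. It also preserves symmetry of the noise and independence from $x$. A routine that takes $\sigma$ as input should be given $\sigma=2^{1/q}\nu^{1/\alpha}(n/s)^\kappa$.

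**Remark 2 (The two primitives).** With $q=2$, Assumption 2 asks much less than the primitive of Tajdini et al., which allows any noise with $\mathbb E[x\varepsilon]=0$ and $\mathbb E\varepsilon^2\le\sigma^2$. To see the difference, take $d=1$ and $p=1/(4n)$. Let $x=p^{-1/4}$ with probability $p$ and $x=1$ otherwise, and consider the two models $y=\pm p^{-1/2}\mathbf 1\{x\ne1\}$. Here $K_4\le2$ and $\mathbb E\varepsilon^2\le1$. The least-squares coefficients differ by at least $p^{1/4}$, while the sample laws are within total variation $1/4$. So the stronger primitive cannot have a rate better than order $n^{-1/4}$ uniformly over $K_4\le2$.

### 2.2 Prediction Under Arbitrary Covariates

Pruning shifts the regression function $f(x)=\mathbb E[y\mid x]$. Our change of law preserves it, so oracle inequalities transfer with leading constant one. Write
$$\mathcal E(h)=\mathbb E_x\big(h(x)-f(x)\big)^2-\inf_{\theta}\mathbb E_x\big(x^\top\theta-f(x)\big)^2 ,$$
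which equals the excess squared risk whenever $\mathbb Ey^2<\infty$.

**Assumption 3 (Prediction routine).** Given $m>0$ and $n$ i.i.d. samples from any law with $\mathbb E[y^2\mid x]\le m^2$, the routine returns $\widehat h$ with $\mathcal E(\widehat h)\le m^2R^2$ with probability at least $1-\eta$.

**Theorem 3 (Exact oracle inequality).** *Suppose $\mathbb E[|y|^\alpha\mid x]\le\nu$ with $1\le\alpha<2$, with no other condition on $x$ or $f$. Let $0<s\le n$, and run a routine satisfying Assumption 3 with $m=3\nu^{1/\alpha}(n/s)^{1/\alpha-1/2}$. Then $\mathcal E(\widehat h)\le m^2R^2$ with probability at least $1-e^s\eta^{\alpha/2}$.*

For $n\ge2d$, Mourtada et al. (2022, Theorem C) establish Assumption 3 with $R^2=c\,(d\log(n/d)+\log(1/\eta))/n$ for an absolute constant $c$. Take $s=d\log(n/d)+\log(1/\delta)$ and $\eta=e^{-4s}$. If $s\le n$, then with probability at least $1-\delta$,
$$\mathcal E(\widehat h)\le45c\,\nu^{2/\alpha}\Big(\frac{d\log(n/d)+\log(1/\delta)}{n}\Big)^{\frac{2(\alpha-1)}{\alpha}}.$$
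Tajdini et al. obtain this rate when $f$ is linear. This particular predictor takes $m$ as input, so here $\alpha$ and $\nu$ must be known.

### 2.3 Proofs

The argument rests on two lemmas, proved in Appendices A and B. The first constructs the comparison law.

**Lemma 1 (Comparison law).** *Let $1\le\alpha<q$, and let $Z\sim P$ be a mean-zero random vector. Let $u=u(Z)\ge1$ satisfy $\mathbb E[u^\alpha\mathbf 1\{u>1\}]\le\gamma$. Then there is a mean-zero law $Q$ such that $u^{\alpha-q}P\le(1+\gamma)Q$ as measures, and*
$$\int|v^\top z|^q\,dQ(z)\le2\,\mathbb E\big[u^{\alpha-q}|v^\top Z|^q\big]\quad\text{for all }v.$$

**Lemma 2 (Change of measure).** *Let $1\le\alpha<q$ and $s>0$. Suppose observations $o_1,\dots,o_n$ have conditional laws $P_i$ given the past under $\mathbf P$, and $Q_i$ under $\mathbf Q$. Suppose $u_i=u_i(o_1,\dots,o_i)\ge1$ satisfy, for every past,*
$$\int u_i^\alpha\mathbf 1\{u_i>1\}\,dP_i\le\frac sn,\qquad u_i^{\alpha-q}P_i\le\Big(1+\frac sn\Big)Q_i .$$
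*Let $A$ be an event, possibly depending on an independent random seed, with $\mathbf Q(A)\le\eta$. Then*
$$\mathbf P(A)\le e^s\min\big\{\eta^{\alpha/q},\ \eta+s^{1-\alpha/q}\eta^{\alpha/q}\big\}.\tag{1}$$

**Proof of Theorem 1.** Fix $s>0$, and put $\tau=(\nu n/s)^{1/\alpha}$ and $u=\max\{1,|\varepsilon|/\tau\}$. Then
$$\mathbb E[u^\alpha\mathbf 1\{u>1\}\mid x]\le\nu\tau^{-\alpha}=s/n,\qquad u^{\alpha-q}|\varepsilon|^q\le\tau^{q-\alpha}|\varepsilon|^\alpha .$$
Apply Lemma 1 to each conditional law of $\varepsilon$ given $x$. The construction is explicit, so it yields a measurable kernel $Q(\cdot\mid x)$. This kernel has mean zero and $q$-th moment at most
$$2\tau^{q-\alpha}\nu=\sigma_s^q,\qquad\text{where }\sigma_s:=2^{1/q}\nu^{1/\alpha}(n/s)^\kappa .$$

Let $\mathbf Q$ be the sample law with the same $\mathcal D_X$, the same $\theta^*$, and noise drawn from $Q(\cdot\mid x)$. By Assumption 2, the event $A=\{\|\widehat\theta-\theta^*\|_\Sigma>\sigma_sR\}$ has $\mathbf Q(A)\le\eta$. Lemma 2 applies with $o_i=(x_i,\varepsilon_i)$, and the first bound in (1) proves (a).

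For (b), if $\ell\ge1$, take $s=\ell$ in (a). If $\ell<1$, define $s$ by $s^{1-\alpha/q}=e^\ell/6$, so that $s<1$. The second bound in (1) gives $\mathbf P(A)\le e(\eta+\delta/6)\le\delta$. Moreover,
$$s^{-\kappa}=(6e^{-\ell})^{1/\alpha}\le(6/e)\,\Phi(\eta,\delta).$$
Since $2^{1/q}\cdot6/e\le5$, the claim follows. ∎

Theorems 2 and 3 are proved in Appendix C, and the corollaries in Appendix D.

## 3 Lower Bound

Theorem 1 covers every routine, so its sharpness is a question about the worst routine with a given guarantee. We build such a routine from an arbitrary one.

**Algorithm 1 (The routine $\mathsf{Est}'$).** The input is $2n$ samples, a routine $\mathsf{Est}$ with parameters $(n,q,\eta,R)$, and a fixed vector $v_0$ with $\|v_0\|_\Sigma=1$.

1. Run $\mathsf{Est}$ on the first $n$ samples to obtain $\widetilde\theta$.
2. Sort the residuals $|y_i-x_i^\top\widetilde\theta|$ of the other samples as $r_{(1)}\ge\dots\ge r_{(n)}$.
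3. Set $\displaystyle\widehat\sigma=\frac12\max_{1\le j\le n}\Big(\frac{j\,\eta^{1/j}}{2en}\Big)^{1/q}r_{(j)}$.
4. Return $\widehat\theta=\widetilde\theta+\zeta R\,\widehat\sigma\,v_0$, where $\zeta$ is an independent uniform sign.

**Theorem 4 (The transfer is tight).** *Let $\mathsf{Est}$ satisfy Assumption 2 with $q>1$. Suppose that $n\ge16(1+\log(1/\eta))$ and that $R\,(\mathbb E|x^\top v|^q)^{1/q}\le\|v\|_\Sigma$ for all $v$. (For $q\le2$, it suffices that $R\le1$.) Then $\mathsf{Est}'$ satisfies Assumption 2 with parameters $(2n,q,2\eta,2R)$, and the following hold for every $\theta^*$.*

*(a) For all $\alpha\in[1,q)$, $\nu>0$ and $\delta\in(0,1/4]$, there is symmetric noise, independent of $x$ and with $\mathbb E|\varepsilon|^\alpha=\nu$, such that*
$$\Pr\Big(\|\widehat\theta-\theta^*\|_\Sigma\ge10^{-3}\nu^{1/\alpha}n^\kappa\,\Phi(\eta,\delta)\,R\Big)\ge\delta .$$

*(b) If $\varepsilon$ is a uniform sign independent of $x$, then $\|\widehat\theta-\theta^*\|_\Sigma\ge R/25$ with probability at least $1/4$.*

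*Proof sketch.* Under a $q$-th moment, it is very unlikely that $j$ residuals are all large. Hence $\widehat\sigma\le\sigma$ with high probability, and the perturbation is harmless. Under an $\alpha$-th moment, about $\max\{1,\ell\}$ large residuals occur with probability at least $2\delta$, and they inflate $\widehat\sigma$ by the factor in Theorem 1. Appendix F gives the full proof.

Since $\Phi(2\eta,\delta)\le2\Phi(\eta,\delta)$, Theorems 1(b) and 4(a) agree up to an absolute constant for all $12\eta\le\delta\le1/4$.

**Remark 3 (The requested confidence is necessary).** Take $q=2$ and a sub-Gaussian rate $R$. For every $q$ we have
$$\Phi(\eta,\delta)\ge\max\{1,\log(1/\eta)\}^{-\kappa}.\tag{2}$$
So at $\delta=1/4$ and $\eta\le1/e$, the error can exceed the minimax rate by a factor of order $(d/\log(1/\eta))^{\kappa}$. The failure probability must therefore be exponentially small in $d$. Likewise, if $\eta=\delta^a$ with $a<2/\alpha$, then $\Phi\ge\delta^{-(1/\alpha-a/2)}$ is polynomial in $1/\delta$.

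To classify the implications between exponents, let $x$ be uniform on $\{\pm1\}^d$ and put $\rho(\alpha)=\min\{1/2,\,1-1/\alpha\}$. Call a family of routines *$\alpha$-optimal* if, for some $C$, it contains a routine with parameters $(n,\alpha,\delta,C(k/n)^{\rho(\alpha)})$ for all $d\ge1$, $\delta<1/4$ and $n\ge Ck$. The exponent $\rho(\alpha)$ cannot be improved even for $d=1$ (Devroye et al., 2016).

**Corollary 3 (Classification).** *Let $\alpha,q\in(1,\infty)$. Every $q$-optimal family is $\alpha$-optimal if and only if $\alpha\le q\le2$ or $2\le q\le\alpha$.*

Thus $q=2$ is the only exponent at which optimality implies optimality at all others.

## 4 Conclusion

A sub-Gaussian guarantee under finite variance already contains the optimal guarantee under every lower moment. To obtain it, one changes only the confidence parameter. The method has two limits. It needs a guarantee at failure probability exponentially small in $d$, so routines such as least squares still call for preprocessing. It also inherits whatever the routine assumes about the covariates. Our bounds are tight up to absolute constants, and we have not determined the best constant.

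## A Proof of Lemma 1 (Comparison Law)

Let $w=u^{\alpha-q}\in(0,1]$ and $c=\mathbb E[w+(1-w)u]$. The integrand equals $1$ when $u=1$, and lies in $[1,u^\alpha]$ otherwise. Hence $1\le c\le1+\gamma$. Define the probability measure $Q$ by
$$\int\varphi\,dQ=\frac1c\,\mathbb E\big[w\,\varphi(Z)+(1-w)\,u\,\varphi(Z/u)\big].$$
Dropping the second term shows that $wP\le cQ\le(1+\gamma)Q$. The mean of $Q$ is $c^{-1}\mathbb E[wZ+(1-w)Z]=0$. Finally, $u^{1-q}\le u^{\alpha-q}$ because $\alpha\ge1$, so
$$\int|v^\top z|^q\,dQ\le\mathbb E\big[(w+u^{1-q})|v^\top Z|^q\big]\le2\,\mathbb E\big[w\,|v^\top Z|^q\big].\qquad∎$$

## B Proof of Lemma 2 (Change of Measure)

All expectations are under $\mathbf P$. Put
$$W=\prod_iu_i^{\alpha-q},\qquad H=\prod_iu_i^\alpha,\qquad G=\prod_i\big(1+u_i^\alpha\mathbf 1\{u_i>1\}\big).$$
Integrating out $o_n,\dots,o_1$ in turn, the two hypotheses give
$$\mathbb E[W\mathbf 1_A]\le(1+s/n)^n\,\mathbf Q(A)\le e^s\eta,\qquad \mathbb EG\le e^s .$$
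Since $W^{\alpha/q}H^{1-\alpha/q}=1$, Hölder's inequality shows that, for every event $B$,
$$\mathbf P(A\cap B)\le(e^s\eta)^{\alpha/q}\,\big(\mathbb E[H\mathbf 1_B]\big)^{1-\alpha/q}.\tag{3}$$
Taking $B$ to be the whole space and using $H\le G$ proves the first bound.

For the second bound, let $B=\{\max_iu_i>1\}$. Then $H\mathbf 1_B\le G-1$, so $\mathbb E[H\mathbf 1_B]\le e^s-1\le se^s$. By (3), $\mathbf P(A\cap B)\le e^ss^{1-\alpha/q}\eta^{\alpha/q}$. Outside $B$ we have $W=1$, so $\mathbf P(A\setminus B)\le\mathbb E[W\mathbf 1_A]\le e^s\eta$. Adding these two estimates finishes the proof. ∎

## C Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Let $\gamma=k/n$. Fix $t\ge0$ and a finite $a>0$ with $a\ge\sqrt{V(t)}+b(t)/\sqrt\gamma$. Put $\tau=a/\sqrt\gamma$ and $u=\max\{1,|\varepsilon|/\tau\}$. Then
$$\mathbb E[\varepsilon^2/u\mid x]=\mathbb E\big[\min\{\varepsilon^2,\tau|\varepsilon|\}\mid x\big]\le V(t)+\tau b(t)\le a^2 .$$
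On $\{u>1\}$ we have $u=\tau^{-2}\varepsilon^2/u$, so $\mathbb E[u\mathbf 1\{u>1\}\mid x]\le a^2/\tau^2=\gamma$.

Apply Lemmas 1 and 2 with $\alpha=1$, $q=2$ and $s=k$, as in the proof of Theorem 1. The comparison noise has conditional variance at most $2a^2$, and $R\le C_0\sqrt{5\gamma}$. Hence the error exceeds $\sqrt{10}\,C_0\,a\sqrt\gamma$ with probability at most $e^k\sqrt\eta=e^{-k}\le\delta$. Let $a$ decrease to the infimum of its admissible values over all $t$. The failure events increase along this sequence, so the probability bound holds in the limit. ∎

**Proof of Theorem 3.** By Jensen's inequality, $|f(x)|\le\nu^{1/\alpha}$. Thus $\varepsilon=y-f(x)$ has conditional mean zero and $\mathbb E[|\varepsilon|^\alpha\mid x]\le2^\alpha\nu$. Construct $Q(\cdot\mid x)$ as in the proof of Theorem 1, with $q=2$ and with $2^\alpha\nu$ in place of $\nu$. Under the new law,
$$\mathbb E[y^2\mid x]\le\nu^{2/\alpha}+8\nu^{2/\alpha}(n/s)^{2/\alpha-1}\le m^2 ,$$
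where we used $s\le n$. The covariate law and $f$ are unchanged, and so is the functional $\mathcal E$. Assumption 3 gives $\mathbf Q(\mathcal E(\widehat h)>m^2R^2)\le\eta$, and Lemma 2 completes the proof. ∎

## D Proofs of Corollaries

**Proof of Corollary 1.** We have $R\le C_0\sqrt{5k/n}$, which settles the case $\alpha=2$. For $\alpha<2$, apply Theorem 1(a) with $s=k$. The failure probability is $e^{k-2\alpha k}\le e^{-k}\le\delta$. ∎

**Proof of Corollary 2.** Let $\tilde x=\Sigma^{-1/2}x$ and $\Lambda=\lambda_{\max}(\mathbb E[\|\tilde x\|^2\tilde x\tilde x^\top])$. Theorem 11 of El Hanchi et al. (2024) applies when $\eta<1/4$, the trimming level $8\log(4/\eta)$ is an integer at most $n/8$, and
$$n\ge800^2\big(8\Lambda\log(6d)+K_4\log(1/\eta)\big).$$
It then gives Assumption 2 with $q=2$ and $R^2=2\cdot10^4(d+\log(1/\eta))/n$.

Our trimming level corresponds to $4k\le\log(1/\eta)\le4k+1$, and Cauchy–Schwarz gives $\Lambda\le K_4d$. So these conditions hold when $A$ is large enough, and $R^2\le12\cdot10^4k/n$. Conclude as in Corollary 1. ∎

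**Proof of Corollary 3.** If $2\le q\le\alpha$, use Jensen's inequality. The case $\alpha=q$ is trivial. If $\alpha<q\le2$, take the member of the family with failure probability $e^{-4k}$, which exists once $n\ge5Ck$. Its rate is at most $C(5k/n)^{1-1/q}$. Theorem 1(a) with $s=k$ gives rate $O((k/n)^{1-1/\alpha})$, with failure probability $e^{k-4k\alpha/q}\le\delta$.

For the converse, a $2$-optimal family exists by Khintchine's inequality and the theorem of Depersin quoted in Appendix E. By the first part, this family is $q$-optimal. Write $k'=d+\log(1/\eta)$ and $R=C(k'/n)^{\rho(q)}$ for its members. By Khintchine's inequality, those with $n\ge C'k'$ satisfy the hypotheses of Theorem 4 when $C'$ is large. The resulting routines $\mathsf{Est}'$ form a $q$-optimal family, where we discard one sample if the sample size is odd.

Two cases remain. In each, every member of the new family has the stated error with probability at least $1/4$, for some noise with unit $\alpha$-moment.

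- If $q<2$ and $\alpha>q$, Theorem 4(b) gives error at least $c\,n^{-\rho(q)}$, and $\rho(q)<\rho(\alpha)$.
- If $q>2$ and $\alpha<q$, Theorem 4(a) and (2) give error at least $c\,(k'/n)^{1/2-\kappa}\ge c\min\{1,n^{-(1/2-\kappa)}\}$, and $1/2-\kappa<\rho(\alpha)$.

Fixing $d=1$ and $\delta=1/8$ and letting $n\to\infty$ shows that the new family is not $\alpha$-optimal. ∎

## E Directional Moments: Mean Estimation and Misspecified Regression

In this appendix $1\le\alpha<2$ and $q=2$. We need a single weight that produces a small variance in every direction.

**Lemma 3 (Directional weight).** *Let $Z\in\mathbb R^d$ and $N\ge0$ be functions of one observation, with $\sup_{\|v\|=1}\mathbb E|v^\top Z|^\alpha\le\nu$ and $\mathbb EN^\alpha<\infty$. For every $\gamma>0$ there is a function $u\ge1$ of the observation such that $\mathbb E[u^\alpha\mathbf 1\{u>1\}]\le\gamma$ and*
$$\mathbb E[u^{\alpha-2}ZZ^\top]\preceq\pi\nu^{2/\alpha}\gamma^{1-2/\alpha}I,\qquad \mathbb E[u^{\alpha-2}N^2]\le2(\mathbb EN^\alpha)^{2/\alpha}\gamma^{1-2/\alpha}.$$

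*Proof.* For $M\succeq0$ with trace one, let $F(M)=\mathbb E(Z^\top MZ)^{\alpha/2}$. Let $g\sim\mathcal N(0,M)$ be independent of $Z$. A standard normal variable has absolute $\alpha$-moment at least $(2/\pi)^{\alpha/2}$, so
$$(2/\pi)^{\alpha/2}F(M)\le\mathbb E|g^\top Z|^\alpha\le\nu\,\mathbb E\|g\|^\alpha\le\nu.\tag{4}$$

The function $F$ is continuous on a compact set. Let $M$ be a maximizer, and write $F=F(M)$ and $U=(Z^\top MZ)^{1/2}$. For a unit vector $v$ and $t>0$, comparison with $(M+tvv^\top)/(1+t)$ gives
$$\mathbb E\big(U^2+t(v^\top Z)^2\big)^{\alpha/2}\le(1+t)^{\alpha/2}F .$$
Subtract $F$, divide by $t$, and apply Fatou's lemma as $t\downarrow0$. This yields $\mathbb E[U^{\alpha-2}(v^\top Z)^2]\le F$. Here the integrand is read as $0$ when $v^\top Z=0$, and as $+\infty$ when $U=0\ne v^\top Z$.

Set $u=\max\{1,U/\tau,N/\tau'\}$, where $\tau^\alpha=2F/\gamma$ and $\tau'^\alpha=2\,\mathbb EN^\alpha/\gamma$. Omit a term if its numerator vanishes almost surely. Then $\mathbb E[u^\alpha\mathbf 1\{u>1\}]\le\gamma/2+\gamma/2$, and by (4),
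$$\mathbb E[u^{\alpha-2}(v^\top Z)^2]\le\tau^{2-\alpha}F=F^{2/\alpha}(2/\gamma)^{2/\alpha-1}\le\pi\nu^{2/\alpha}\gamma^{1-2/\alpha}.$$
The last claim follows in the same way from $\mathbb E[u^{\alpha-2}N^2]\le\tau'^{2-\alpha}\,\mathbb EN^\alpha$. ∎

**Theorem 5 (Mean estimation).** *Let $X\in\mathbb R^d$ have mean $\mu$, with*
$$\sup_{\|v\|=1}\mathbb E|v^\top(X-\mu)|^\alpha\le\nu,\qquad \mathbb E\|X-\mu\|^\alpha\le\nu r^{\alpha/2}.$$
*Put $s=r+\log(1/\delta)$ and $\eta=e^{-4s}$. Let $\widehat\mu$ be any estimator whose error, under every law with a finite covariance $\Gamma$, is at most $C_0\sqrt{(\operatorname{Tr}\Gamma+\|\Gamma\|\log(1/\eta))/n}$ with probability at least $1-\eta$. Then, on $n$ independent copies of $X$, with probability at least $1-\delta$,*
$$\|\widehat\mu-\mu\|\le6C_0\,\nu^{1/\alpha}\Big(\frac{r+\log(1/\delta)}{n}\Big)^{\frac{\alpha-1}{\alpha}}.$$

*Proof.* Use Lemma 3 with $Z=X-\mu$, $N=\|Z\|$ and $\gamma=s/n$, and then Lemma 1. With $a=\nu^{2/\alpha}\gamma^{1-2/\alpha}$, the comparison law has $\|\Gamma\|\le2\pi a$ and $\operatorname{Tr}\Gamma\le4ra$. Under that law the error is at most $C_0\sqrt{(4+8\pi)a\gamma}$, except with probability $\eta$. By Lemma 2, the same bound holds under the original law, except with probability $e^s\eta^{\alpha/2}\le\delta$. ∎

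Lugosi and Mendelson (2019) give such an estimator for $\log(1/\eta)\lesssim n$, and Hopkins (2020) gives a polynomial-time version. Taking $M=I/d$ in (4) shows that $r=2d$ is always admissible. This recovers the optimal rate of Cherapanamjeri et al. (2022) without their pruning step and without knowledge of $\alpha$ or $\nu$. A smaller known $r$ gives a dimension-free bound.

For regression, we can drop the assumption that the conditional mean is linear. Let $L=\sup_{v\ne0}\|v\|_\Sigma/\mathbb E|x^\top v|\ge1$.

**Theorem 6 (Misspecified regression).** *Fix $\mathcal D_X$ and $\theta^*$, and write $\varepsilon=y-x^\top\theta^*$. Suppose that, for every $\sigma>0$, a routine has error at most $\sigma R$ with probability at least $1-\eta$ whenever*
$$\mathbb E\varepsilon^2<\infty,\qquad\mathbb E[x\varepsilon]=0,\qquad\mathbb E(\varepsilon\,x^\top v)^2\le\sigma^2\|v\|_\Sigma^2\ \text{ for all }v.$$
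*Run it on i.i.d. data that satisfy only*
$$\mathbb E|\varepsilon|^\alpha<\infty,\qquad\mathbb E[x\varepsilon]=0,\qquad\mathbb E|\varepsilon\,x^\top v|^\alpha\le\nu\|v\|_\Sigma^\alpha\ \text{ for all }v.$$
*Then, for every $s>0$, its error is at most $3L\nu^{1/\alpha}(n/s)^{1/\alpha-1/2}R$ with probability at least $1-e^s\eta^{\alpha/2}$.*

*Proof.* Let $P$ be the law of $(x,\varepsilon)$ and let $\gamma=s/n$. Use Lemma 3 with $Z=\Sigma^{-1/2}x\varepsilon$ and $N=|\varepsilon|$. Put $w=u^{\alpha-2}$ and $\beta=\mathbb E[x\varepsilon(1-w)]$. Since $\Pr(u>1)\le\gamma$, Hölder's inequality gives
$$|v^\top\beta|\le\nu^{1/\alpha}\gamma^{1-1/\alpha}\|v\|_\Sigma\le L\nu^{1/\alpha}\gamma^{1-1/\alpha}\,\mathbb E|x^\top v| .$$
By the Hahn–Banach theorem in $L_1(\mathcal D_X)$, there is a function $h$ with $\mathbb E[x\,h(x)]=\beta$ and $\|h\|_\infty\le L\nu^{1/\alpha}\gamma^{1-1/\alpha}$.

Given $(x,\varepsilon)$, let $B$ be Bernoulli with mean $w$, and define
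$$Q=\frac{1}{1+\gamma}\,\mathrm{Law}(x,B\varepsilon)+\frac{\gamma}{1+\gamma}\,\mathrm{Law}\big(x,h(x)/\gamma\big).$$
This law has covariate marginal $\mathcal D_X$ and satisfies $wP\le(1+\gamma)Q$. Also, $(1+\gamma)\,\mathbb E_Q[x\varepsilon]=\mathbb E[x\varepsilon w]+\beta=0$. Lemma 3 and the bound on $h$ give $\mathbb E_Q\varepsilon^2<\infty$ and
$$\mathbb E_Q(\varepsilon\,x^\top v)^2\le(\pi+L^2)\,\nu^{2/\alpha}\gamma^{1-2/\alpha}\|v\|_\Sigma^2 .$$
Since $\pi+L^2\le9L^2$, the routine's guarantee under $Q$ and Lemma 2 prove the claim. ∎

Depersin (2020, Section 3.2) proves the hypothesis of Theorem 6 for a median-of-means estimator with $K$ blocks. His theorem gives $\eta=e^{-K/128}$ and $R\le CL^2\sqrt{K/n}$ whenever $Cd\le K\le n/(64L^2)$, for an absolute constant $C$. Take $s=k$ and let $K$ be a large multiple of $k$. For $n\gtrsim L^2k$, the error is then $O(L^3\nu^{1/\alpha}(k/n)^{(\alpha-1)/\alpha})$ with probability at least $1-\delta$. This requires neither a linear conditional mean nor fourth moments of the covariates.

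## F Proof of Theorem 4 (Lower Bound)

**The guarantee of $\mathsf{Est}'$.** Suppose the noise has conditional $q$-th moment at most $\sigma^q$. With probability at least $1-\eta$, we have $\|\widetilde\theta-\theta^*\|_\Sigma\le\sigma R$. Condition on such a $\widetilde\theta$. The second-half residuals $r_i=|y_i-x_i^\top\widetilde\theta|$ are then i.i.d. Minkowski's inequality and the hypothesis on $R$ give $\mathbb Er_i^q\le(2\sigma)^q$.

Put $p_j=j\eta^{1/j}/(2en)$. By Markov's inequality, $\Pr(r_i>2\sigma p_j^{-1/q})\le p_j$. If $\widehat\sigma>\sigma$, then for some $j$ at least $j$ residuals exceed $2\sigma p_j^{-1/q}$. Hence
$$\Pr(\widehat\sigma>\sigma)\le\sum_{j=1}^n\binom njp_j^j\le\sum_{j\ge1}2^{-j}\eta=\eta .$$
So $\|\widehat\theta-\theta^*\|_\Sigma\le2\sigma R$ with probability at least $1-2\eta$.

**Reduction to a bound on $\widehat\sigma$.** For any data, the triangle inequality shows that at least one value of $\zeta$ gives $\|\widehat\theta-\theta^*\|_\Sigma\ge R\widehat\sigma$. It therefore suffices to bound $\widehat\sigma$ from below with probability $2\delta$ in (a), and with probability $1/2$ in (b).

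**Part (a).** Let
$$j=\max\{1,\lceil\ell\rceil\},\qquad p=\frac{16j}{n}\,\delta^{1/j},\qquad T=(\nu/p)^{1/\alpha}.$$
Since $j\le1+\log(1/\eta)\le n/16$, we have $p\le1$. Let $\varepsilon=\pm T$ with probability $p/2$ each, and $\varepsilon=0$ otherwise. Then $\mathbb E|\varepsilon|^\alpha=\nu$.

For every real $z$, at least one of $|T-z|$ and $|-T-z|$ is at least $T$. So, given $\widetilde\theta$, the number of residuals of size at least $T$ stochastically dominates $S\sim\mathrm{Bin}(n,p/2)$. We claim that $\Pr(S\ge j)\ge2\delta$.

- If $\delta^{1/j}\ge1/4$, then $\mathbb ES\ge2j$. A binomial median is at least the integer part of the mean, so $\Pr(S\ge j)\ge1/2\ge2\delta$.
- Otherwise, form $j$ disjoint groups of at least $n/(2j)$ trials. Each contains a success with probability at least $1-\exp(-4\delta^{1/j})\ge2\delta^{1/j}$. Thus $\Pr(S\ge j)\ge2^j\delta\ge2\delta$.

On the event $r_{(j)}\ge T$,
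$$\widehat\sigma\ge\frac12\Big(\frac{j\eta^{1/j}}{2en}\Big)^{1/q}\Big(\frac{\nu n}{16j\delta^{1/j}}\Big)^{1/\alpha}\ge\frac{\nu^{1/\alpha}n^\kappa}{64e}\;j^{-\kappa}e^{-\ell/(\alpha j)} .$$
If $\ell\ge1$, then $\ell\le j\le2\ell$, so $j^{-\kappa}e^{-\ell/(\alpha j)}\ge\Phi/(2e)$. If $\ell<1$, then $j=1$ and $e^{-\ell/\alpha}\ge\Phi/e$. Since $128e^2<1000$, part (a) follows.

**Part (b).** Given $\widetilde\theta$, each residual is at least $1$ with probability at least $1/2$, independently. With $j=\lceil n/2\rceil$, it follows that $r_{(j)}\ge1$ with probability at least $1/2$. The sample-size condition gives $\eta^{1/j}\ge e^{-1/8}$, so on this event
$$\widehat\sigma\ge\frac{e^{-1/8}}{8e}>\frac1{25}.\qquad∎$$
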